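# A Constant Communication Budget Gives No Speed-Up in Cooperative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative algorithms for parallel linear MDPs attain regret $\widetilde O(\sqrt{MT})$, for $M$ agents and $T$ episodes, with a number of communication rounds independent of $T$. We show that for long horizons the hidden logarithms absorb the entire benefit of cooperation. With any fixed budget, and even with $(1-\varepsilon)(d-2)\log T/\log(C_\varepsilon M)$ rounds of unlimited messages, every protocol has regret $\Omega(M\sqrt{T\log T})$. We prove that agents who never communicate attain this rate. A companion upper bound locates the budget at which cooperation starts to pay. For stationary MDPs in dimension $d$, it lies between $(d-2)\log T/\log M$ and $(d+1)\log T/\log M$. It follows that the least $T$-independent budget for regret $\sqrt{MT}\log^aT$ is $\Theta(M^{1/(2a-1)}/\log M)$, for every $a>1/2$.

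## 1 Introduction

In federated and distributed reinforcement learning, many agents face copies of one environment and pool what they see. Ideally $M$ agents learn as fast as one agent with $M$ times the data, which divides their total regret by $\sqrt M$. Pooling requires synchronization, so one would like this speed-up with few rounds.

Dubey and Pentland (2021) studied the problem for linear MDPs with arbitrary initial states. Their algorithm `CoopLSVI` has near-optimal regret under a constant communication budget: they report regret $O(d^{3/2}H^2\sqrt{MT}\log(MT))$ with $O(dHM^3)$ rounds, for any $T$. They leave open the problem of tight lower bounds on the trade-off between communication and regret.

Such a guarantee is hard to interpret. A budget independent of $T$ matters most when $T$ is large, and then one logarithm of $T$ exceeds the speed-up $\sqrt M$. Bounds that hold up to logarithms therefore cannot answer the basic question: *does a constant communication budget let a group learn faster than its members would alone?*

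**Contributions.** For long horizons, the answer is no.

First, we prove a lower bound for all protocols (Theorem 1). Agents may update their policies after every episode, messages may be arbitrarily long, and the server may watch all data when deciding whether to speak. Below about $d\log T/\log M$ rounds, the regret is $\Omega(HM\sqrt{dT\log T})$.

Second, we give a variant of `CoopLSVI` whose regret has the exact logarithmic factor (Theorem 2). This is needed to compare a group with isolated agents. Together the two bounds give, for fixed $d,H$ and $T\ge M^2$, the minimax regret with $R$ rounds:
$$\Theta\Big(\sqrt{MT\log T\cdot\min\big\{M,\ T^{\Theta(1/(R+1))}\big\}}\Big).$$
Theorem 3 makes the exponent explicit. For stationary MDPs it determines the threshold for a speed-up within a factor $1+O(1/d)$. For step-dependent dynamics a factor of about $H$ remains.

Third, we determine how far the constant-budget guarantee can be improved in $M$ and $T$ (Corollary 2). For regret $\sqrt{MT}\log T$, the budget $M^3$ can be reduced to $M/\log M$ and no further. No finite budget gives the centralized rate $\sqrt{MT\log T}$.

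## 2 Related Work

**Cooperative Bandits and MDPs.** Budgets independent of $T$ appear in Wang et al. (2020), whose `DisLinUCB` has regret $O(d\sqrt{MT}\log^2T)$. After `CoopLSVI`, Min et al. (2023) treated asynchronous agents and Hsu et al. (2024) treated randomized exploration. Liang et al. (2026) use $O(dM+dH\log(MT))$ rounds with short messages.

**Communication Lower Bounds.** Beating isolated agents is known to require $\Omega(M)$ communication (Wang et al., 2020), $\Omega(dM)$ exchanges (Min et al., 2023), or $\Omega(dM)$ bits (Amani et al., 2023). These bounds do not grow with $T$. Closest in form to ours is the bound of Karpov and Zhang (2024) for multi-armed bandits, which contains the factor $\min\{M,(MT)^{1/R}\}$. It concerns gap-dependent regret and rounds whose length is fixed when they begin. It also loses a logarithm of $T$, which for fixed $M$ exceeds the whole speed-up.

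**Adversarial Contexts.** Our instance adapts the geometrically growing contexts of Li et al. (2019), who proved that linear bandits have regret $\Omega(\sqrt{dT\log T})$. Ruan et al. (2021) showed that adversarial contexts force $\Omega(d\log T/\log(d\log T))$ policy switches. Switching bounds do not imply ours, since our agents switch freely and can also learn from the absence of messages.

**Least-Squares Value Iteration.** We build on Jin et al. (2020) and on the rare updates of Abbasi-Yadkori et al. (2011). The published bounds for linear MDPs that we know, including that of He et al. (2023), grow at least as $\sqrt T\log T$. We borrow three devices introduced for other purposes. They are discounted regression (Russac et al., 2019), random bonus scales (Vaswani et al., 2020), and sampling by leverage score (Cohen et al., 2016; Kong et al., 2021).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$, $z=(x,a)$ and $\iota=\log(MTH)$. The map $\mathrm{clip}_{[0,c]}$ projects onto $[0,c]$. Throughout, $d\ge3$ and $H\ge2$.

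## 3 A Lower Bound for Parallel MDPs

### 3.1 Parallel MDPs and Protocols

Each of $M$ agents plays $T$ episodes of length $H$ in its own copy of one MDP. The action set is finite, and rewards are deterministic and lie in $[0,1]$.

**Definition 1 (Linear MDP, Jin et al., 2020).** There is a known map $\boldsymbol\phi$ into the unit ball of $\mathbb R^d$ with $r_h(z)=\boldsymbol\phi(z)^\top\boldsymbol\theta_h$ and $\mathbb P_h(\cdot\mid z)=\boldsymbol\phi(z)^\top\boldsymbol\mu_h(\cdot)$. Both $\boldsymbol\theta_h$ and the vector of total variations of the measures $\boldsymbol\mu_h$ have norm at most $\sqrt d$. The MDP is *stationary* if they do not depend on $h$.

An *instance* is a linear MDP together with initial states $x^t_{m,1}$. These are fixed in advance and revealed as each episode starts. The group regret is
$$\mathfrak R(T)=\sum_{m=1}^M\sum_{t=1}^T\Big[V_1^\star(x^t_{m,1})-V_1^{\pi_m^t}(x^t_{m,1})\Big].$$

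**Definition 2 (Protocol).** The agents share a random seed. After each episode some agents receive messages. The recipients and contents may be any function of the seed and of everything that all agents have observed. An agent acts on the seed, its own observations, and its messages with their arrival times. The protocol has *budget* $R$ if, on every instance, the expected number of pairs $(m,t)$ such that agent $m$ receives a message after episode $t$ is at most $MR$.

An algorithm with $R$ synchronization rounds has budget $R$. Let $\mathfrak R^\star(M,T,R)$ be the least worst-case expected regret under budget $R$. Our upper bounds use only agent-triggered synchronizations with a deterministic cap, so the results also hold in that narrower model.

### 3.2 Warm Up: Learning One Digit at a Time

Let $d'=d-2$, and name the basis vectors $\mathbf e_+,\mathbf e_-,\mathbf e_1,\dots,\mathbf e_{d'}$. The actions are $a=\pm1$. There are two absorbing states $x_\pm$, with features $\mathbf e_\pm$. The other states are triples $(i,\eta,b)\in[d']\times[0,\frac18]\times[-\frac13,\frac13]$, with
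$$\boldsymbol\phi((i,\eta,b),a)=\tfrac12(\mathbf e_++\mathbf e_-)+a\eta\Big[\mathbf e_i-(\tfrac12+b)\mathbf e_+-(\tfrac12-b)\mathbf e_-\Big].$$
For an unknown $\mathbf p\in[-\frac13,\frac13]^{d'}$, set
$$\boldsymbol\theta=\mathbf e_++\tfrac12\sum_i\mathbf e_i,\qquad \mu_\pm=\delta_{x_\pm},\qquad \mu_i=(\tfrac12+p_i)\delta_{x_+}+(\tfrac12-p_i)\delta_{x_-}.$$
At $(i,\eta,b)$ we have $\|\boldsymbol\phi\|^2\le2(5/8)^2+1/64<1$, and the reward is $\frac12-a\eta b$. This is a stationary linear MDP, and at such a state
$$\mathbb P(x_+\mid z)=\tfrac12+a\eta(p_i-b),\qquad Q_1^\star(z)=\tfrac H2+a\eta\big[(H-1)p_i-Hb\big].\tag{1}$$

By choosing $b$, the environment makes the best action depend on the next base-4 digit of $p_i$. By multiplying $\eta$ by four at each digit, it keeps the cost of a mistake constant. Informally, pooling $M$ agents' data yields only $\log_{16}M$ more digits than one agent can find alone. The advantage of a synchronization therefore expires after that many digits, and there are about $d'\log_{16}T$ digits in all.

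### 3.3 Regret under a Limited Budget

**Theorem 1 (Lower Bound).** For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $C_\varepsilon>1$ such that the following holds. Let $T\ge\max\{M,(C_\varepsilon d)^{C_\varepsilon}\}$ and $1\le s\le M$. For every protocol with budget
$$R\le(1-\varepsilon)(d-2)\,\frac{\log(MT/s)}{\log(C_\varepsilon s)},$$
there is a stationary instance with two actions on which
$$\mathbb E\,\mathfrak R(T)\ge c_\varepsilon H\sqrt{s\,dMT\log T}.$$
For $s=1$ the conclusion holds for every budget.

**Remark 1 (Scope).** The choice $s=M$ gives regret $\Omega(HM\sqrt{dT\log T})$. Definition 2 covers decentralized networks, and also the asynchronous model of Min et al. (2023) under round-robin participation. There it raises the necessary number of exchanges from $\Omega(dM)$ to $\Omega(dM\log T/\log M)$. The bound also applies to both heterogeneous parallel models of Dubey and Pentland, which contain the homogeneous one.

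## 4 Discounted `CoopLSVI`

Put $D=d$ for the class of stationary linear MDPs and $D=dH$ for the class of all linear MDPs. A general linear MDP is a stationary one of dimension $dH$: use states $(x,h)$, with $h$ advancing cyclically, and features $\mathbf e_h\otimes\boldsymbol\phi$. We therefore describe the algorithm for a stationary MDP of dimension $D$.

### 4.1 Algorithm Design

We make three main changes to `CoopLSVI`.

- Agents call for synchronization at random, so the trigger responds to the total leverage of the group.
- Each synchronization discounts all older data. This keeps the moments of the normalized estimation error bounded independently of $T$.
- The bonus has a random, heavy-tailed scale. Occasional optimism then suffices, and no union bound over episodes is needed.

Given a threshold $S\ge16H$ and a large absolute constant $c_\beta$, set
$$\gamma=2^{-1/D},\quad W=3H\sqrt D,\quad \beta=c_\beta D^2H\sqrt{\log(DS)},\quad K=\Big\lceil\frac{(D+1)\iota}{\log(S/8)}\Big\rceil.$$
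Synchronizations divide time into epochs. In epoch $e$ all agents hold batches $\mathcal D_1,\dots,\mathcal D_{e-1}$ of transitions $(z,r,x')$. With $\mathbf G_j=\sum_{\mathcal D_j}\boldsymbol\phi(z)\boldsymbol\phi(z)^\top$, they form
$$\boldsymbol\Lambda_e=\mathbf I+\sum_{j<e}\gamma^{e-1-j}\mathbf G_j,\qquad \sigma_e(z)=\|\boldsymbol\phi(z)\|_{\boldsymbol\Lambda_e^{-1}}\le1,$$
$$\widehat{\mathbf w}_e(V)=\arg\min_{\|\mathbf w\|\le W}\ \|\mathbf w\|^2+\sum_{j<e}\gamma^{e-1-j}\sum_{\mathcal D_j}\big(r+V(x')-\boldsymbol\phi(z)^\top\mathbf w\big)^2.$$
For each *level* $k\ge0$, let $V^k_{H+1}=0$ and
$$Q_h^k=\mathrm{clip}_{[0,2(H-h+1)]}\Big(\boldsymbol\phi^\top\widehat{\mathbf w}_e(V_{h+1}^k)+2^k\beta\sigma_e\Big),\qquad V_h^k=\max_aQ_h^k(\cdot,a).\tag{2}$$

> **Algorithm 1: Discounted `CoopLSVI`.** In each episode of epoch $e$:
> 1. Each agent independently draws a level $k$ with probability $\nu_k=\frac78\,8^{-k}$ and plays the greedy policy $\pi^k$ of (2).
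> 2. If $e<K$, each agent independently *calls* with probability $\frac1S\sum_h\sigma_e(z_h)^2$, computed on its own trajectory.
> 3. If anyone calls, the server collects the epoch's transitions, ordered by episode, agent and step. It keeps each transition whose predecessors have total $\sigma_e^2$ below $S$. It broadcasts these as $\mathcal D_e$, and epoch $e+1$ begins.

### 4.2 Regret Analysis

The cap in step 2 is rarely binding.

**Lemma 1 (Communication Complexity).** If the condition $e<K$ is removed, the probability of $K$ or more synchronizations is at most $(MTH)^{-1/2}$.

**Theorem 2 (Upper Bound).** Algorithm 1 always uses fewer than $(D+1)\iota/\log(S/8)$ rounds. For an absolute constant $C$,
$$\mathbb E\,\mathfrak R(T)\le CD^3H^{5/2}\sqrt{SMT\iota}+CDHM\iota.$$

**Remark 2 (Isolated Agents).** A single agent can run Algorithm 1 with $S=16H$ and no communication. Together with Theorem 1, this shows that the single-agent minimax regret of linear MDPs is $\Theta(\sqrt{T\log T})$ for fixed $d$ and $H$. Our powers of $d$ and $H$ are worse than those of `CoopLSVI`.

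### 4.3 The Regret–Communication Trade-off

**Theorem 3 (Trade-off).** Fix $\varepsilon\in(0,1)$ and let $T\ge\max\{M^2,(C_\varepsilon d)^{C_\varepsilon}\}$. For every integer $R\ge0$,
$$c_1\min\Big\{M,(MT)^{\frac{(1-\varepsilon)(d-2)}{R+d}}\Big\}\ \le\ \frac{\mathfrak R^\star(M,T,R)^2}{MT\log T}\ \le\ c_2\min\Big\{M,(MT)^{\frac{D+1}{R+1}}\Big\}.$$
Here $c_1>0$ depends only on $\varepsilon$, and $c_2$ is polynomial in $d$ and $H$.

Define the *speed-up* as $\mathfrak R^\star(M,T,0)/\mathfrak R^\star(M,T,R)$. By Theorem 3, unlimited communication gives a speed-up of order $\sqrt M$.

**Corollary 1 (Threshold).** Fix $d,H$ and $M\ge2$. Let $T\to\infty$ with $R\log M/\log T\to\tau$.

1. If $\tau<d-2$, and in particular if $R$ is constant, the speed-up is eventually at most a constant that does not depend on $M$.
2. If $\tau>D+1$, the speed-up is eventually at least $c\,M^{\frac12(1-\frac{D+1}{\tau})}$, where $c>0$ depends only on $d$ and $H$.

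**Corollary 2 (Optimal Constant Budgets).** Fix $d,H$, $a>1/2$ and $c_0>0$. Let $B_a(M)$ be the least $R$ such that $\mathfrak R^\star(M,T,R)\le c_0\sqrt{MT}\log^aT$ for all $T\ge M^2$. As $M\to\infty$,
$$B_a(M)=\Theta\big(M^{1/(2a-1)}/\log M\big).$$
For $a=1/2$ and large $M$, no finite $R$ has this property.

**Remark 3 (Comparison with `CoopLSVI`).** These results do not contradict the bound reported by Dubey and Pentland, which is the case $a=1$. They explain why a constant budget can meet it. Once $\log T$ exceeds a multiple of $M$, the rate $\sqrt{MT}\log T$ is attained with no communication at all.

## 5 Conclusion

In parallel linear MDPs, a speed-up that grows with the number of agents requires order $\log T/\log M$ rounds, and that many suffice. A budget independent of $T$ is possible only by conceding logarithmic factors, and its size is then a specific power of $M$, up to a factor $\log M$. We have not determined whether step-dependent dynamics need the factor $H$ in the threshold, nor the optimal powers of $d$ and $H$ in the regret.

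## Appendix A: Lower Bound Proofs

### A.1 Proof of Theorem 1

**Step 1: Parameters.** Let $q=\lceil9/\varepsilon\rceil$, $\rho=1/(5q^3)$ and $X=MT/s\in[T,T^2]$. Set
$$L=\lfloor(1-1/q)\log_{16}X\rfloor,\quad n=\Big\lfloor\frac T{d'L}\Big\rfloor,\quad \Delta^2=\frac{\rho s}{Mn},\quad w=\lceil\log_{16}s\rceil.$$
Choose $C_\varepsilon\ge16^{q+1}$ so large that $X\ge(C_\varepsilon d)^{C_\varepsilon}$ implies
$$L\ge q^2,\qquad L\ge(1-2/q)\log_{16}X,\qquad d'L\le X^{1/q}.$$
Then $d'L\le T$, so $n\ge T/(2d'L)$ and $\Delta^216^L\le2\rho\le1/64$. The assumption on the budget gives
$$R(w+q)\le R\log_{16}(C_\varepsilon s)\le(1-9/q)\,d'\log_{16}X\le(1-7/q)\,d'L.\tag{3}$$

**Step 2: The random instance.** Draw independent uniform signs $\zeta_{i,l}$ for $i\in[d']$ and $l\in[L]$. Put
$$p_i=\sum_{l\le L}\zeta_{i,l}4^{-l},\qquad p_i^{<l}=\sum_{l'<l}\zeta_{i,l'}4^{-l'}.$$
Then $|p_i|\le1/3$, and
$$\tfrac23\,4^{-l}\le\zeta_{i,l}\,(p_i-p_i^{<l})\le\tfrac43\,4^{-l}.\tag{4}$$
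Run phases $(i,l)$ in lexicographic order, each lasting $n$ episodes. In phase $(i,l)$ every agent starts at the state $(i,\eta,b)$ with
$$\eta=4^l\Delta\le\tfrac18,\qquad b=\tfrac{H-1}H\,p_i^{<l}.$$
Leftover episodes start at $x_-$. By (1) and (4), the best first action is $\zeta_{i,l}$. The other action, which we call a *mistake*, costs at least $\frac43(H-1)\Delta\ge\frac23H\Delta$.

Give each agent, in each episode of each phase, a coin $\xi\in\{\pm1\}$ with $\Pr(\xi=1)=\frac12+\eta(p_i-b)$. The coins are independent given the signs. Send the agent to $x_+$ exactly when $a\xi=1$. This reproduces (1), and the coins do not depend on the actions.

**Step 3: The silent continuation.** Fix an agent $m$, a coordinate $i$ and $j\in[L-q+1]$. The *block* consists of the phases $(i,l)$ with $j\le l<j+q$. The *window* consists of those with $\max\{1,j-w\}\le l<j+q$. The *view* consists of the seed, all signs, all coins before the window, and agent $m$'s coins inside the window.

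Consider the actions that agent $m$ would take if it received no message after any episode of the window. These *silent actions* are functions of the view. Let $F_l$ be their fraction of mistakes in phase $(i,l)$, and let $\bar F$ be the average of $F_l$ over the block. We claim that
$$\Pr(\bar F<1/4)\le5/q.\tag{5}$$

Define a second law $\mathbb Q$ for the view. It differs only in the coins of coordinate $i$: in phase $(i,l)$ their bias uses $p_i^{<\max\{j,l\}}$ in place of $p_i$.

Take $l$ in the block. The silent actions through phase $(i,l)$ are determined by the seed, the signs preceding $\zeta_{i,l}$, and the coins of the view through that phase. Under $\mathbb Q$, the sign $\zeta_{i,l}$ is independent of all of these. Given them, $F_l$ has mean $1/2$ and the earlier $F_{l'}$ are fixed. The variables $F_l-\frac12$ are thus orthogonal, with variance at most $1/4$. Chebyshev's inequality gives $\mathbb Q(\bar F<1/4)\le4/q$.

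Under either law, all biases lie within $1/12$ of $1/2$. In this range $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))\le5(y-y')^2$. By (4), a coin of phase $(i,l)$ contributes at most $9\Delta^216^{\min\{0,l-j\}}$ to the divergence. We sum first over all coins before the window, and then over agent $m$'s coins inside it:
$$\mathrm{KL}(\Pr\|\mathbb Q)\le9Mn\Delta^2\,\frac{16^{-w}}{15}+9n\Delta^2\Big(\frac1{15}+q\Big)\le10\rho q.$$
The last step uses $16^w\ge s$ and $s\le M$. By Pinsker's inequality the two laws are within $1/q$ in total variation, which proves (5).

**Step 4: Counting mistakes.** The actual actions equal the silent ones unless agent $m$ receives a message in the window. Its expected fraction of mistakes in the block is therefore at least
$$\tfrac14\big[1-5/q-\Pr(m\text{ receives a message in the window})\big].$$
This is a union bound, so it holds however informative the server's silence may be.

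Each phase lies in at most $q$ blocks and at most $w+q$ windows. We sum over $m,i,j$ and use (3) and $L\ge q^2$:
$$\mathbb E[\text{mistakes}]\ge\frac{Mn}4\Big[d'(L-q+1)\Big(1-\frac5q\Big)-R(w+q)\Big]\ge\frac{Mnd'L}{4q}\ge\frac{MT}{8q}.$$
Hence
$$\mathbb E\,\mathfrak R(T)\ge\frac{H\Delta MT}{12q}\ge\frac H{12q}\sqrt{\rho s\,d'LMT}.$$
Some fixed choice of signs attains this bound. Since $d'\ge d/3$ and $L\ge\frac45\log_{16}T$, the first claim follows.

For $s=1$, enlarge the view to contain all agents' coins through the end of the block, and use the actual actions in Step 3. The divergence is at most $9Mn\Delta^2(\frac1{15}+q)\le10\rho q$. Step 4 then holds without the term in $R$. ∎

## Appendix B: Upper Bound Proofs

We analyze Algorithm 1 without the cap $e<K$, and restore the cap at the end. The letter $C$ denotes absolute constants. Let $U_e=\operatorname{tr}(\boldsymbol\Lambda_e^{-1}\mathbf G_e)$ be the total $\sigma_e^2$ of the kept transitions, so $U_e\le S+1$. By definition,
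$$\boldsymbol\Lambda_{e+1}=(1-\gamma)\mathbf I+\gamma\boldsymbol\Lambda_e+\mathbf G_e\succeq\gamma\boldsymbol\Lambda_e+\mathbf G_e.\tag{6}$$

### B.1 Proof of Lemma 1

Let $E_e$ be the event that epoch $e$ ends with a call, and condition on the history at the start of that epoch. Given an episode's trajectories, the probability of a call is at most their total $\sigma_e^2$ divided by $S$.

If $U_e<y\le S$, then all transitions of the epoch are kept, and their total is below $y$. Summing over the episodes after which the running total is below $y$ gives $\Pr(E_e,\,U_e<y)\le y/S$. This is trivial for $y>S$. Therefore
$$\mathbb E\big[U_e^{-1/2}\mathbf 1_{E_e}\big]\le\int_0^\infty\min\{1,v^{-2}/S\}\,dv=2S^{-1/2}.$$

By (6), $\det\boldsymbol\Lambda_{e+1}\ge\gamma^D\det(\boldsymbol\Lambda_e+\mathbf G_e)\ge\frac12U_e\det\boldsymbol\Lambda_e$. Also $\det\boldsymbol\Lambda_e\le(1+MTH/D)^D\le(MTH)^D$ for every $e$. So $K$ synchronizations force $\prod_{e\le K}U_e\le2^K(MTH)^D$.

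Apply Markov's inequality to $\prod_{e\le K}U_e^{-1/2}\mathbf 1_{E_e}$. The probability of $K$ synchronizations is at most
$$(8/S)^{K/2}(MTH)^{D/2}\le(MTH)^{-1/2}.\qquad∎$$

### B.2 Proof of Theorem 2

For $V$ with values in $[0,2H]$, let $\mathbf w_V=\boldsymbol\theta+\int V\,d\boldsymbol\mu$. Then $r+\mathbb PV=\boldsymbol\phi^\top\mathbf w_V$ and $\|\mathbf w_V\|\le W$. Let $\mathcal V_k$ be the class of functions
$$x\mapsto\mathrm{clip}_{[0,2j]}\max_a\big(\boldsymbol\phi(x,a)^\top\mathbf w+\|\mathbf A\boldsymbol\phi(x,a)\|\big)$$
with $j\in\{0,\dots,H\}$, $\|\mathbf w\|\le W$, $\mathbf A\in\mathbb R^{D\times D}$ and $\|\mathbf A\|_{\rm op}\le2^k\beta$. These classes increase with $k$, and $V_h^k\in\mathcal V_k$. Define
$$Z_{e,k}=\sup_{V\in\mathcal V_k}\|\widehat{\mathbf w}_e(V)-\mathbf w_V\|_{\boldsymbol\Lambda_e},$$
with $Z_{e,k}=0$ if epoch $e$ never begins. Let $\kappa_e\ge0$ be the least integer such that $Z_{e,k}\le2^{k-1}\beta$ for all $k\ge\kappa_e$. It is determined at the start of epoch $e$.

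We first show that $\kappa_e$ does not grow with time.

**Lemma 2 (Concentration).** For every $e$, $\mathbb E\,32^{\kappa_e}\le C$.

*Proof.* **Step 1: One epoch.** Let $\mathbf N_e(f)=\sum_{\mathcal D_e}\boldsymbol\phi(z)\big(f(x')-\mathbb Pf(z)\big)$ and
$$Y_{e,k}=\sup_{V\in\mathcal V_k}\|\mathbf N_e(V)\|_{\boldsymbol\Lambda_{e+1}^{-1}},$$
with $Y_{e,k}=0$ off $E_e$. Condition on the start of the epoch, and generate its transitions in the server's order. Whether a transition is kept is decided before its next state is drawn. Moreover,
$$\log\frac{\det(\gamma\boldsymbol\Lambda_e+\mathbf G_e)}{\det(\gamma\boldsymbol\Lambda_e)}\le D\log\Big(1+\frac{S+1}{\gamma D}\Big)\le D\log S.$$
For a fixed bounded $f$, apply Lemma 4 with $\mathbf A_0=\gamma\boldsymbol\Lambda_e$, and use (6). With probability at least $1-\exp(-y)$,
$$\|\mathbf N_e(f)\|_{\boldsymbol\Lambda_{e+1}^{-1}}\le\|f\|_\infty\sqrt{D\log S+2y}.\tag{7}$$

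**Step 2: Chaining.** Functions in $\mathcal V_k$ are 1-Lipschitz in $\mathbf w$ and in $\mathbf A$. Volumetric covering gives, for each $l\ge1$, a sup-norm net $\mathcal N_l$ of radius $2H2^{-l}$ with
$$\log|\mathcal N_l|\le CD^2(k+l+\log\beta).$$
Let $\mathcal N_0=\{0\}$. Each $V\in\mathcal V_k$ is the sum of the differences between its successive approximations. The $l$-th difference has sup norm at most $6H2^{-l}$, and there are at most $|\mathcal N_l||\mathcal N_{l-1}|$ possibilities for it.

Apply (7) to each possibility, with $y+l+\log(|\mathcal N_l||\mathcal N_{l-1}|)$ in place of $y$, and sum over $l$. With probability at least $1-\exp(-y)$,
$$Y_{e,k}\le CH\sqrt{D^2\big(k+\log(\beta S)\big)+y}.$$
Consequently $\|Y_{e,k}\|_{L^6}\le CDH\sqrt{k+\log(\beta S)}$.

**Step 3: Discounting.** The estimate $\widehat{\mathbf w}_e(V)$ is the $\boldsymbol\Lambda_e$-projection of the unconstrained ridge solution onto a convex set containing $\mathbf w_V$. Hence
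$$\|\widehat{\mathbf w}_e(V)-\mathbf w_V\|_{\boldsymbol\Lambda_e}\le\Big\|\sum_{j<e}\gamma^{e-1-j}\mathbf N_j(V)-\mathbf w_V\Big\|_{\boldsymbol\Lambda_e^{-1}}.$$
By (6), $\boldsymbol\Lambda_e\succeq\gamma^{e-1-j}\boldsymbol\Lambda_{j+1}$, so
$$Z_{e,k}\le W+\sum_{j<e}\gamma^{(e-1-j)/2}\,Y_{j,k}.$$
The weights sum to at most $1/(1-\sqrt\gamma)\le4D$. Also $\log(\beta S)\le\log c_\beta+4\log(DS)$. For large enough $c_\beta$, Minkowski's inequality thus gives $\|Z_{e,k}\|_{L^6}\le\beta\sqrt{k+1}$.

By Markov's inequality, $\Pr(Z_{e,k}>2^{k-1}\beta)\le(k+1)^364^{1-k}$. Therefore
$$\mathbb E\,32^{\kappa_e}\le1+\sum_{k\ge0}32^{k+1}(k+1)^364^{1-k}\le C.\qquad∎$$

Next we bound the regret of all levels, including those that are not optimistic.

**Lemma 3 (Regret of One Episode).** Condition on the history before an episode of epoch $e$, and fix an agent $m$. Let $\lambda_m=\mathbb E\sum_h\sigma_e(z_h)^2$, averaged over its level and trajectory. Its expected regret in this episode is at most $6\beta\sqrt{32^{\kappa_e}H^3\lambda_m}$.

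*Proof.* Write $\kappa=\kappa_e$, $\sigma=\sigma_e$ and $u=2^\kappa\beta$. Define the residuals $b_h^k=Q_h^k-r-\mathbb PV_{h+1}^k$.

The regression error in (2) is at most $Z_{e,k}\sigma$. This is at most $2^{k-1}\beta\sigma$ for $k\ge\kappa$. For $k<\kappa$ it is at most $u\sigma/2$, because the classes are nested. Also $r+\mathbb PV_{h+1}^k$ is nonnegative and lies at least one below the upper clipping level. It follows that
$$-\min\{2H,u\sigma/2\}\le b_h^k\le\tfrac32\max\{2^k\beta,u\}\,\sigma,\qquad b_h^\kappa\ge\min\{1,u\sigma/2\}.\tag{8}$$

Unrolling the definition of the residuals gives, at the agent's initial state and for every policy $\pi$,
$$V_1^k\ge V_1^\pi+\mathbb E^\pi\sum_hb_h^k(z_h),\tag{9}$$
with equality for $\pi=\pi^k$. Put $\omega_k=\mathbb E^{\pi^k}\sum_h\sigma(z_h)$. Apply (8) and (9) at level $\kappa$ to $\pi^\star$ and to $\pi^\kappa$. Since $V_1^{\pi^\kappa}\le V_1^\star$,
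$$\mathbb E^{\pi^\star}\sum_h\min\{1,u\sigma(z_h)/2\}\le V_1^\kappa-V_1^\star\le\tfrac32u\,\omega_\kappa.$$
Now apply (8) and (9) at any level $k$, and use $\min\{2H,y\}\le2H\min\{1,y\}$. This gives
$$V_1^\star-V_1^{\pi^k}\le3Hu\,\omega_\kappa+\tfrac32\,2^ku\,\omega_k.$$

By Cauchy–Schwarz, $\sum_k\nu_k\omega_k^2\le H\lambda_m$. Hence $\omega_\kappa\le\sqrt{H\lambda_m/\nu_\kappa}$ and $\sum_k\nu_k2^k\omega_k\le\sqrt{7H\lambda_m/4}$. Averaging the last display over $k$ proves the lemma. ∎

We can now prove Theorem 2. The number of rounds is at most $K-1$, as claimed. Assume $S\le MT$, since otherwise the regret bound exceeds $HMT$.

Fix an episode $t$, lying in epoch $e(t)$. Let $\lambda=\sum_m\lambda_m$, and let $P_t$ be the probability of a call given the history before the episode. The agents are conditionally independent, so
$$P_t=1-\prod_m(1-\lambda_m/S)\ge\tfrac12\min\{1,\lambda/S\}.$$
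If $\lambda\ge S$, the group's regret in the episode is at most $MH\le2MHP_t$. Otherwise $\lambda\le2SP_t$, and we apply Lemma 3 and Cauchy–Schwarz. In both cases its conditional expectation is at most
$$2MHP_t+6\beta\sqrt{2H^3MS\cdot32^{\kappa_{e(t)}}P_t}.$$

Each epoch has at most one episode with a call. By Lemma 2,
$$\mathbb E\sum_{t:\,e(t)\le K}32^{\kappa_{e(t)}}P_t=\sum_{e\le K}\mathbb E\big[32^{\kappa_e}\mathbf 1_{E_e}\big]\le CK.$$
By Cauchy–Schwarz, the first $K$ epochs have expected regret at most $CMHK+C\beta\sqrt{H^3SMTK}$.

The capped and uncapped algorithms act identically in these epochs. By Lemma 1, later episodes add at most $HMT\cdot(MTH)^{-1/2}$ in expectation. Finally, $K\le CD\iota/\log S$, so $\beta^2K\le CD^6H^2\iota$. Substituting proves the theorem. ∎

## Appendix C: Trade-off Proofs

### C.1 Proof of Theorem 3

For the lower bound, take
$$s=C_\varepsilon^{-1}\min\big\{M,(MT)^{(1-\varepsilon)(d-2)/(R+d)}\big\}.$$
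If $s<1$, use the last sentence of Theorem 1. Otherwise $(R+d)\log(C_\varepsilon s)\le(1-\varepsilon)(d-2)\log(MT)$, which implies the budget condition of Theorem 1.

For the upper bound, $T\ge M^2$ gives $\iota\le C\log H\log T$ and $M\iota\le CT\log H$. The bound of Theorem 2 is thus at most $\mathrm{poly}(d,H)\sqrt{SMT\log T}$. Isolated agents (Remark 2) give the term $M$, which is the minimum when $R<D$. When $R\ge D$, take
$$S=16H(MTH)^{(D+1)/(R+1)}\le16H^2(MT)^{(D+1)/(R+1)}.$$
Then $K\le R+1$, so Algorithm 1 uses at most $R$ rounds and gives the second term. ∎

### C.2 Proof of Corollary 1

At $R=0$, both minima in Theorem 3 equal $M$ for large $T$. For fixed $y,y'>0$ we have $(MT)^{y/(R+y')}\to M^{y/\tau}$, read as $\infty$ when $\tau=0$.

For part 1, choose $\varepsilon$ with $(1-\varepsilon)(d-2)>\tau$. The speed-up is then eventually at most $\sqrt{c_2/c_1}$. For part 2, divide the lower bound at budget $0$ by the upper bound at budget $R$. ∎

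### C.3 Proof of Corollary 2

Use Theorem 3 with $\varepsilon=1/2$, and write $\ell=\log T$. The target is that the middle term of Theorem 3 be at most $c_0^2\ell^{2a-1}$.

For necessity, choose $T$ with $c_0^2\ell^{2a-1}\in[c_1M/4,\,c_1M/2]$. For large $M$ this $T$ exceeds $M^2$. The lower bound forces $(MT)^{(d-2)/(2(R+d))}<M$. Hence
$$R+d\ge\frac{(d-2)\,\ell}{2\log M}=\Omega\big(M^{1/(2a-1)}/\log M\big).$$
If $a=1/2$ and $c_1M>c_0^2$, the first inequality in this display must hold for every large $T$. This rules out any finite $R$.

For sufficiency, no communication is needed when $c_0^2\ell^{2a-1}\ge c_2M$. Otherwise $2\log M\le\ell=O(M^{1/(2a-1)})$, and the upper bound meets the target with
$$R=\Big\lceil\frac{(D+1)\log(MT)}{\log(c_0^2\ell^{2a-1}/c_2)}\Big\rceil=O\Big(\frac\ell{\log\ell}\Big)=O\Big(\frac{M^{1/(2a-1)}}{\log M}\Big).\qquad∎$$

## Appendix D: Auxiliary Results

**Lemma 4 (Theorem 1 of Abbasi-Yadkori et al., 2011).** Let $\mathbf v_j\in\mathbb R^D$ be predictable, and let $\eta_j$ be adapted, conditionally centered and conditionally $B$-sub-Gaussian. Let $\mathbf A_n=\mathbf A_0+\sum_{j\le n}\mathbf v_j\mathbf v_j^\top$ for a fixed $\mathbf A_0\succ0$. With probability at least $1-\delta$, for all $n$,
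$$\Big\|\sum_{j\le n}\eta_j\mathbf v_j\Big\|^2_{\mathbf A_n^{-1}}\le B^2\Big(\log\frac{\det\mathbf A_n}{\det\mathbf A_0}+2\log\frac1\delta\Big).$$
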